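# Hiding the Cuts: Sharp Detectability Limits for Burst Deletions in Reasoning Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting sentences from a reasoning trace can hinder distillation, but an adversary who notices the deletions can work around them. Hartman et al. (2026) model this defense as $k$ burst deletions from an order-$m$ Markov source with token probabilities at least $\gamma$. They bound the resulting KL divergence by $km\log(1/\gamma)$, plus a mutual information term when the mask depends on the text. We replace this guarantee with matching upper and lower bounds. For randomly placed bursts and output length $M$, the divergence is $\Theta(k^2/M)$ for every such source that is not i.i.d., and a perplexity test attains the detection threshold $k\asymp\sqrt M$. The upper bound also holds for non-Markov sources with summable memory. For arbitrary masks, we determine the exact worst-case trade-off with mutual information as $m\to\infty$. When the memory is logarithmic in $M/k$, we locate a phase transition and give the exact asymptotics on both sides. Finally, for content-dependent masks that look at most $m$ tokens ahead, we remove the mutual information term.

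## 1 Introduction

Published reasoning traces can be used to train a competing model. Antidistillation defenses alter the traces to make them worse training data (Savani et al., 2025; Ma et al., 2026). A distiller can filter traces that look altered, so it matters how far the defended traces are from clean ones in distribution.

Hartman et al. (2026) study this question for TARS, a defense that removes influential sentences. For a fixed mask with $k$ bursts, their theorem bounds the divergence by $km\log(1/\gamma)$. For a mask $S$ chosen from the trace $X$, their corollary gives

$$\mathsf{Det}\le km\log(1/\gamma)+I(X;S). \tag{1}$$

To our knowledge, this is the best guarantee available for the model. It leaves three gaps. It has no accompanying lower bound. Its proof reveals the mask to the detector, who in reality must find the deletions. And $I(X;S)$ is not controlled by $k$ and $m$.

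We address all three. Our contributions are:

1. **Square-Root Law:** For $k$ random bursts, we prove $\mathsf{Det}\le k\log\big(1+\min\{1,\frac{km}{M+1}\}(\rho^m-1)\big)$, with an explicit $\rho<1/\gamma$. This is always smaller than (1), and its order $k^2/M$ is exact for every non-i.i.d. source in the model.
2. **Exact Worst Case:** We replace (1) by a strictly smaller function of the same quantities and show that it is attained as $m\to\infty$.
3. **Phase Transition:** We determine how much random placement helps when the memory grows with the trace length.
4. **Targeted Deletion:** For masks with lookahead $m$, we prove a bound without $I(X;S)$. It becomes quadratic in the deletion rate when deletions are sufficiently unpredictable.

## 2 Related Work

**Antidistillation:** Savani et al. (2025) perturb the teacher's sampling, Ma et al. (2026) rewrite traces, and Allouah et al. (2026) study a game against an adaptive student. The closest work is Hartman et al. (2026). We use their model and their detectability measure. We also use two of their ideas: a burst disturbs only the next $m$ conditional distributions, and a content-dependent mask can be compared with an independent copy.

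**Steganography and Covert Communication:** Filler, Ker, and Fridrich (2009) prove a square-root law for Markov covers under independent symbol substitutions. Bash, Goeckel, and Towsley (2016) show that hiding the time of a transmission improves covertness. Our first result is a deletion counterpart of these, with arbitrary burst lengths and explicit finite-length constants.

**Sparse Detection:** Phase transitions for independent sparse mixtures are classical (Donoho and Jin, 2004), and Kashtan and Kipnis (2023) apply that model to edited LLM text. Our second-moment argument adapts the overlapping-pairs method of Arias-Castro et al. (2008) and Addario-Berry et al. (2010) to dependent tokens. The exponent in our phase transition has the same form as the soft-covering exponent (Parizi, Telatar, and Merhav, 2017; Yassaee, 2019). Reducing to one extremal pair of distributions is familiar from differential privacy (Kairouz, Oh, and Viswanath, 2015). Our extremal source borrows the idea of markers from symbolic dynamics (Krieger, 1982).

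## 3 Formulation

Logarithms are natural. Let $\mathcal A=\{0,\dots,V-1\}$ with $V\ge2$, and let $0<\gamma<1/V$. Write $\Delta$ for the distributions on $\mathcal A$ whose masses are all at least $\gamma$. An *$(m,\gamma)$-source* starts from a fixed prompt and draws $X_i\sim p(\cdot\mid X_{i-m:i-1})\in\Delta$. Let $P_0(y)$ be the probability that it begins with $y$.

A mask $s\subset[N]$ is a set of deleted positions, and its *bursts* are its maximal intervals. If $r_1<\dots<r_M$ are the retained positions, the output is $Y_t=X_{r_t}$, with law $P_s$. Put $r_0=0$ and $r_{M+1}=N+1$. The *cuts* and the *affected positions* are

$$B(s)=\{t\in[M+1]:r_t>r_{t-1}+1\},\qquad A(s)=\{t\in[M]:B(s)\cap(t-m,t]\ne\emptyset\}.$$

There is one cut per burst, and $|A(s)|\le m|B(s)|$. For a random mask $S$, detectability is measured against a length-matched clean trace:

$$\mathsf{Det}=D(P_Y\,\|\,\overline P_0),\qquad \overline P_0(y)=P(|Y|=|y|)\,P_0(y).$$

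A mask is *uniform* if it is independent of $X$, its output length $M$ is fixed, and $B(S)$ is a uniformly random $k$-subset of $[M+1]$. Its burst lengths are unrestricted. It is *$\ell$-uniform* if, in addition, every burst has length $\ell$. For these masks we write $\delta=k/(M+1)$.

All our sharp constants come from one pair of distributions. Let $\beta=1-(V-1)\gamma$. Let $u,v\in\Delta$ put mass $\beta$ on the tokens $0$ and $1$, respectively. Define

$$\psi(\theta)=\log\sum_a v(a)^{1+\theta}u(a)^{-\theta},\qquad \kappa=\psi'(0)=(1-V\gamma)\log\frac\beta\gamma,\qquad \rho=e^{\psi(1)}.$$

The function $\psi$ is convex, $\psi(0)=0$, and $\psi(\theta)/\theta$ increases from $\kappa$ to $\log(\beta/\gamma)$. In particular, $\kappa\le\log\rho<\log(1/\gamma)$.

## 4 Method

### 4.1 Accounting for Unknown Cuts

Suppose the mask is independent of the text, and the detector assigns posterior probability $\pi$ to a recent cut. The next token then contributes at most $\min\{\kappa\pi,\rho\pi^2\}$ to the divergence. Revealing the mask forces $\pi\in\{0,1\}$ and loses the quadratic term. Our bounds for random masks keep the mask hidden.

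### 4.2 A Source That Exposes Almost Every Cut

For the worst-case lower bounds, we build a source that alternates between $u$ and $v$. It reads its phase from the oldest occurrence of a short marker in its context. A deletion shifts the phase, so the true and apparent next-token distributions are opposite for almost $m$ steps.

### 4.3 Streaming Anchor Removal

TARS ranks sentences over the whole trace. We also analyze a streaming variant. A classifier flags each sentence using the preceding text and the $m$ tokens starting at the sentence's first token. Each flagged sentence is then deleted independently with probability $\delta$. Sentences may have any finite length, provided their ends can be recognized from the text so far.

## 5 Theoretical Analysis of Detectability

We state the results informally here. Appendix A gives the formal versions and complete proofs.

**Proposition 5.1 (Informal).** *For every non-i.i.d. $(m,\gamma)$-source, $k$ uniformly placed bursts have detectability $\Theta(k^2/M)$. No test succeeds when $k\ll\sqrt M$, and a perplexity threshold succeeds when $\sqrt M\ll k\ll M$.*

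For example, take $V=2$, $\gamma=1/4$, $m=3$, $k=10$, and $M=2000$. Bound (1) gives $41.6$ nats, while ours gives $1.62$.

**Proposition 5.2 (Informal).** *If there are at most $k$ bursts on average and $I(X;S)\le km\iota$, then $\mathsf{Det}\le km\Psi(\iota)$, where*

$$\Psi(\iota)=\iota+\inf_{\theta>0}\frac{\psi(\theta)+\iota}{\theta}.$$

*For every $V$, $\gamma$, and $\iota$, this is asymptotically attained as $m\to\infty$.*

Since $\Psi(\iota)\le\iota+\log(\beta/\gamma)$, this strictly improves (1). For fixed masks, the optimal constant is $\Psi(0)=\kappa$.

Proposition 5.1 concerns fixed memory, while Proposition 5.2 concerns long memory. The next result connects the two.

**Proposition 5.3 (Informal).** *Let $m\to\infty$ with $km\ll M$ and $m^{-1}\log(M/k)\to\lambda$. The worst-case detectability of $k$ random bursts of a fixed length is*

$$\begin{cases}(\kappa-\lambda+o(1))\,km,&\lambda<\kappa,\\ k\,e^{-m(\mathcal E(\lambda)+o(1))},&\lambda\ge\kappa,\end{cases}\qquad\text{where}\quad \mathcal E(\lambda)=\max_{0\le\theta\le1}\{\theta\lambda-\psi(\theta)\}.$$

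Each cut supplies up to $m\kappa$ nats of evidence, and locating it costs the detector about $\log(M/k)$ nats. For large $\lambda$, the second case reads $(k^2/M)\rho^{m+o(m)}$. The base $\rho$ in our square-root bound is therefore optimal.

**Proposition 5.4 (Informal).** *If each deletion decision sees the whole past but only $m$ tokens ahead, then $\mathsf{Det}\le km\log(e/\gamma)$, however large $I(X;S)$ is. For streaming anchor removal at a small rate $\delta$, $\mathsf{Det}=O(k\delta)=O(\delta^2M)$.*

## 6 Conclusion & Discussion

Linear growth of detectability in $k$ is correct in the worst case, and we have identified its constant. For a fixed source, random placement replaces it by a square-root law. A quadratic upper bound persists when the defender samples among locally flagged sentences.

Some limits remain. The global ranking used by TARS is covered by Proposition 5.2 but not by Proposition 5.4. As in Hartman et al. (2026), the reference is length-matched, so evidence from trace length alone is not counted. Finally, Proposition 5.3 shows that random placement gives little worst-case protection when $m\gg\log(M/k)$. Guarantees for long-context models will therefore need source-specific quantities, such as the coefficients $\varepsilon_j$ in Theorem A.2.

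### Reproducibility Statement

This paper contains no experiments. Every result is proved in Appendix A from textbook facts.

## Appendix A: Proofs

We use the chain rule, data processing, the bounds $D\le\log(1+\chi^2)\le\chi^2$, and the Donsker–Varadhan inequality

$$D(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F. \tag{DV}$$

We also use the method of types. If $\mathcal T\subset\mathcal A^n$ is a type class whose type tends to $\mu$ as $n\to\infty$, then $p^{\otimes n}(\mathcal T)=e^{-n(D(\mu\|p)+o(1))}$ for $p\in\Delta$. The tilted law $v_\theta\propto v^{1+\theta}u^{-\theta}$ satisfies

$$D(v_\theta\|v)=\theta\psi'(\theta)-\psi(\theta),\qquad D(v_\theta\|u)=D(v_\theta\|v)+\psi'(\theta). \tag{2}$$

**Claim A.1.**

*(a) For $p,p'\in\Delta$ and $\theta\ge0$, we have $\sum_ap'(a)^{1+\theta}p(a)^{-\theta}\le e^{\psi(\theta)}$ and $D(p'\|p)\le\kappa$.*

*(b) (Hartman et al., 2026.) For a fixed mask, $P_s(\cdot\mid y_{<t})$ lies in $\Delta$. It equals $P_0(\cdot\mid y_{<t})$ when $t\notin A(s)$.*

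*Proof.* (a) Both expressions are jointly convex, so each is maximized at a pair of vertices of $\Delta$. Up to relabeling, that pair is $(v,u)$ or $(u,u)$.

(b) The law $P_s(\cdot\mid y_{<t})$ is a mixture of the source's next-token laws at histories $x_{<r_t}$ consistent with $y_{<t}$. If $t\notin A(s)$, all these histories have the same last $m$ tokens as $y_{<t}$, counting the prompt. ∎

### A.1 Random Bursts

**Theorem A.2 (Square-Root Law; Formal version of Proposition 5.1).** *Let $S$ be a uniform mask.*

*(a) Let $X$ be any autoregressive source on $\mathcal A$. Let $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ be summable, with $\varepsilon_0>0$. Suppose that $\chi^2(p(\cdot\mid x)\|p(\cdot\mid x'))\le\varepsilon_j^2$ whenever the histories $x,x'$ end in the same $j$ tokens. Put $\bar m=\sum_j\varepsilon_j/\varepsilon_0$ and $\Lambda=\prod_j(1+\varepsilon_0\varepsilon_j)$. Then*

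$$\mathsf{Det}\le k\log\big(1+\min\{1,\bar m\delta\}(\Lambda-1)\big)\le\bar m(\Lambda-1)\frac{k^2}{M+1}.$$

*For every $(m,\gamma)$-source, this holds with $\bar m=m$ and $\Lambda=\rho^m$.*

*(b) Fix an $(m,\gamma)$-source for which $p(\cdot\mid h)$ is not constant in $h$. There are $c,M_0>0$, depending only on the source, such that $\mathsf{Det}\ge ck^2/M$ whenever $M\ge M_0$ and $1\le k\le M/(2m)$. If $k/\sqrt M\to\infty$ and $k/M\to0$, a threshold on $-\log P_0(Y)$ has both error probabilities tending to zero.*

*Proof of (a).* Fix a mask $s$. For $t\le M$, set $z_t=\varepsilon_{t-i}/\varepsilon_0$, where $i$ is the last cut in $[1,t]$. Set $z_t=0$ if there is no such cut or if $t>M$. Then

$$0\le z_t\le1,\qquad\sum_tz_t\le\min\{M+1,k\bar m\}.$$

Every history $x_{<r_t}$ consistent with $y_{<t}$ shares its last $t-i$ tokens with $y_{<t}$, and equals it if there has been no cut. By convexity,

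$$\chi^2\big(P_s(\cdot\mid y_{<t})\,\|\,P_0(\cdot\mid y_{<t})\big)\le\varepsilon_0^2z_t^2.$$

Let $s'$ be a second mask, with coefficients $z'_t$. Suppressing the conditioning on $y_{<t}$, Cauchy–Schwarz gives

$$\sum_a\frac{P_s(a)P_{s'}(a)}{P_0(a)}=1+\sum_a\frac{(P_s(a)-P_0(a))(P_{s'}(a)-P_0(a))}{P_0(a)}\le1+\varepsilon_0^2z_tz'_t.$$

Sum out $y_M,y_{M-1},\dots,y_1$ in that order, and group the positions by the last cut of $s'$. This yields

$$\sum_y\frac{P_s(y)P_{s'}(y)}{P_0(y)}\le\prod_{i\in B(s')}W_i,\qquad W_i=\prod_{j\ge0}(1+\varepsilon_0\varepsilon_jz_{i+j}).$$

Let $\Lambda_j=\prod_{j'<j}(1+\varepsilon_0\varepsilon_{j'})$. Telescoping gives $W_i-1\le\sum_jz_{i+j}(\Lambda_{j+1}-\Lambda_j)$, and hence

$$\overline W:=\frac1{M+1}\sum_{i=1}^{M+1}W_i\le1+\min\{1,\bar m\delta\}(\Lambda-1).$$

By Maclaurin's inequality, the mean of $\prod_{i\in B}W_i$ over all $k$-subsets $B$ is at most $\overline W^k$. Averaging over independent copies $S,S'$ therefore gives

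$$1+\chi^2(P_Y\|P_0)\le\big(1+\min\{1,\bar m\delta\}(\Lambda-1)\big)^k.$$

Taking logarithms proves the bound. For an $(m,\gamma)$-source, Claim A.1(a) allows $\varepsilon_j=\sqrt{\rho-1}$ for $j<m$ and $\varepsilon_j=0$ otherwise. ∎

*Proof of (b).* Decreasing $m$ if necessary, assume that $p(\cdot\mid h)$ depends on the oldest token of $h$. Below, $C$, $c_1>0$, and $\zeta<1$ depend only on the source, and $C$ may change from line to line. Let $F(y)=-\log P_0(y)$.

Two copies of the source with different contexts can be coupled to agree at each step with probability at least $\gamma$. After $m$ consecutive agreements, they can be kept equal forever. Their laws from step $j$ onward therefore differ by at most $C\zeta^j$ in total variation.

> **Claim A.3.** *Under $P_0$ and under every $P_s$, we have $\operatorname{Var}F\le CM$ and $\log\mathbb Ee^{\tau(F-\mathbb EF)}\le C\tau^2M$ for all $\tau$.*
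>
> *Proof.* Write $F=\sum_if_i$, where $f_i\in[0,\log(1/\gamma)]$ depends on $Y_{i-m:i}$. Consider the $t$-th increment of the martingale $\mathbb E[F\mid X_{\le r_t}]$. Terms with $i<t$ contribute nothing. Terms with $t\le i\le t+m$ contribute at most $\log(1/\gamma)$ each. A later term depends only on tokens at least $i-m-t$ steps after $r_t$, so it contributes at most $C\zeta^{i-m-t}$. The increments are thus bounded by a constant, and Azuma–Hoeffding applies. ∎

Call a cut $i$ *clear* if $i\le M-m+1$ and there is no cut in $(i,i+m)$. Let $\mathrm{cl}(s)$ count the clear cuts.

> **Claim A.4.** $\mathbb E_sF-\mathbb E_0F\ge c_1\,\mathrm{cl}(s)-C\sum_t\zeta^t\mathbf 1\{r_t\ne t\}$.
>
> *Proof.* Put $\eta_i=H(X_i\mid X_{<i})$. Then $\mathbb E_0F=\sum_{t\le M}\eta_t$. Since cross-entropy is at least entropy,
> $$\mathbb E_sF\ge H(P_s)=\sum_{t\le M}\big[\eta_{r_t}+I(X_{r_t};X_{<r_t}\mid Y_{<t})\big].$$
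> Comparing the source with its shift by $r_t-t$, the coupling gives $|\eta_{r_t}-\eta_t|\le C\zeta^t$.
>
> If $i$ is a clear cut and $t=i+m-1$, then position $j=r_t-m$ is deleted. The information term at $t$ is therefore at least $I(X_{j+m};X_j\mid X_{<j},X_{j+1:j+m-1})$. For each value of $X_{<j}$, this quantity is positive, because every string has positive probability and the kernel depends on its oldest token. It depends only on the context $X_{j-m:j-1}$, which takes finitely many values. Hence it is at least some $c_1>0$. ∎

For $k\le M/(2m)$, a union bound gives

$$\mathbb E\,\mathrm{cl}(S)\ge k\,\frac{M-m+1}{M+1}\Big(1-\frac{(m-1)(k-1)}M\Big)\ge\frac k4. \tag{3}$$

Also $P(r_t\ne t)\le t\delta$. Thus, for large $M$,

$$\mathbb EF(Y)-\mathbb E_0F\ge c_1k/4-C\delta\ge c_1k/8.$$

By (DV) and Claim A.3, $\mathsf{Det}\ge\sup_\tau(\tau c_1k/8-C\tau^2M)=ck^2/M$.

If $k=o(M)$, the first inequality in (3) gives $\mathbb E[k-\mathrm{cl}(S)]=o(k)$. So $\mathrm{cl}(S)\ge k/2$ with probability tending to one. By Claims A.3 and A.4 and Chebyshev's inequality, the test $F>\mathbb E_0F+c_1k/4$ has errors $O(M/k^2)+o(1)$. ∎

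*Remark.* When $k=o(\sqrt M)$, part (a) and Pinsker's inequality show that no test beats guessing asymptotically. For an i.i.d. source $\mathsf{Det}=0$, so the hypothesis in (b) is necessary.

### A.2 Arbitrary Masks

In this subsection and the next, $V,\gamma,\ell$ are fixed and $o(1)$ refers to $m\to\infty$.

Let $w=\lfloor\log m/(4\log(1/\gamma))\rfloor$. A *marker* is an occurrence of $0^w1$. Two markers cannot overlap. For $h\in\mathcal A^m$, written oldest token first, let $f(h)$ be the starting index of its leftmost marker, or $0$ if it has none. The *marker source* is

$$p(\cdot\mid h)=\begin{cases}u,&\lfloor f(h)/\ell\rfloor\text{ even},\\ v,&\lfloor f(h)/\ell\rfloor\text{ odd}.\end{cases}$$

Let $d=\lceil\sqrt m\rceil$, and call $h$ *good* if its last $d$ tokens contain a marker. Put

$$m'=m-d-\ell-\lceil\ell m/w\rceil=(1-o(1))m.$$

**Claim A.5.** *Any $m$ consecutive generated tokens form a good word with probability $1-o(1)$, uniformly in the past. For each good $h$, there is a set $J(h)\subset\{0,\dots,m-1\}$ of size $m'$ with the following property. For $j\in J(h)$, the next-token law after $h$ and any $j$ further tokens is a fixed $u_{h,j}\in\{u,v\}$. After $h$ and any $j+\ell$ further tokens, it is the other element of $\{u,v\}$.*

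*Proof.* The last $d$ tokens contain $\lfloor d/(w+1)\rfloor$ disjoint blocks of length $w+1$. Each is a marker with conditional probability at least $\gamma^{w+1}\ge\gamma m^{-1/4}$. This proves the first statement.

Now take $0\le j\le m-d-\ell$ such that no marker of $h$ starts in $(j,j+\ell]$. There are at least $m'$ such $j$, since $h$ has at most $m/w$ markers. Because $h$ is good, it has a first marker starting after $j$, at some index $i>j+\ell$. This is the leftmost marker in both shifted contexts. The two values of $f$ are $i-j$ and $i-j-\ell$, so the two laws are opposite. ∎

Call a cut $t$ *isolated* if $m<t\le M-m+1$ and there is no other cut in $(t-m,t+m)$. Let $\mathrm{iso}(s)$ count the isolated cuts.

Suppose all bursts have length $\ell$, the cut $t$ is isolated, and $h=Y_{t-m:t-1}$ is good. For $j\in J(h)$, the conditional laws of $Y_{t+j}$ under $P_s$ and $P_0$ are $u$ and $v$ in some order. Both orders have divergence $\kappa$, and the windows $[t,t+m)$ of isolated cuts are disjoint. The chain rule gives

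$$D(P_s\|P_0)\ge(1-o(1))\,m\kappa\;\mathrm{iso}(s). \tag{4}$$

**Theorem A.6 (Exact Worst Case; Formal version of Proposition 5.2).** *Let $\iota\ge0$.*

*(a) For every $(m,\gamma)$-source and every mask with $\mathbb E|B(S)|\le k$ and $I(X;S)\le km\iota$, we have $\mathsf{Det}\le km\Psi(\iota)$.*

*(b) For all integers $k,m\ge1$, there are an $(m,\gamma)$-source, a length $N$, and a mask with $|B(S)|\le k$ and $I(X;S)\le km\iota$ such that $\mathsf{Det}\ge km(\Psi(\iota)-o(1))$. The error term is uniform in $k$.*

*Proof of (a).* Let $L_s=P_s/P_0$. Let $Q$ be the joint law of $(X,S)$, and let $R$ be the product of its marginals. As in Hartman et al. (2026), two applications of data processing give

$$\mathsf{Det}\le\mathbb E_Q\log\frac{Q_{S,Y}(S,Y)}{Q_S(S)P_0(Y)}=D(Q_{S,Y}\|R_{S,Y})+\mathbb E_Q\log L_S(Y)\le I(X;S)+\mathbb E_Q\log L_S(Y).$$

Summing out one token at a time, Claim A.1 gives $\mathbb E_sL_s^\theta\le e^{|A(s)|\psi(\theta)}$. So $G=\theta\log L_S(Y)-|A(S)|\psi(\theta)$ satisfies $\mathbb E_Re^G\le1$. By (DV),

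$$\theta\,\mathbb E_Q\log L_S(Y)\le km\psi(\theta)+I(X;S).$$

Combine the two displays and optimize over $\theta>0$. ∎

*Proof of (b).* Use the marker source with $\ell=1$. If $\iota=0$, apply (4) to a fixed mask with $k$ isolated cuts. Assume from now on that $\iota>0$.

*Setting the phase.* For $c\in\{0,1\}$, let $\mathcal H_c=\{h:f(h)=m-w-c\}$. From any context, the next $m$ tokens lie in $\mathcal H_c$ with probability at least $\gamma^{m/w+w+1}=e^{-o(m)}$. Indeed, it suffices to force a marker at index $m-w-c$ and a $1$ at every earlier index divisible by $w$.

Let $n=m-w-1$. After a context in $\mathcal H_c$ and $j<n$ further tokens, the value of $f$ is $m-w-c-j$. *Relabel* the next $n$ tokens by exchanging $0$ and $1$ at the offsets $j$ for which $m-w-j$ is odd. The relabeled word has law $u^{\otimes n}$ if $c=0$, and law $v^{\otimes n}$ if $c=1$.

*Targets.* Fix a distribution $\mu$ and a number $x\ge0$. Let $\mathcal T\subset\mathcal A^n$ be a type class whose type tends to $\mu$. A *target* is a concatenation of:

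1. $n$ tokens whose relabeling lies in $\mathcal T$;
2. $m$ arbitrary tokens;
3. $\lfloor xm/\log(1/\gamma)\rfloor$ tokens, each being the element of $\{0,1\}$ that has probability $\gamma$ given the preceding $m$ tokens;
4. a word in $\mathcal H_0$.

All targets have the same length, which is $O(m)$. From any context, a word of $\mathcal H_1$ followed by a target has probability at least $e^{-m(D(\mu\|v)+x+o(1))}$. From a context in $\mathcal H_0$, a target follows immediately with probability at most $e^{-m(D(\mu\|u)+x+o(1))}$.

*The mask.* Choose the prompt in $\mathcal H_0$. Delete tokens until a target begins, and keep that target. Do this $k$ times, then keep the rest of the trace. Let $G_i$ be the number of tokens deleted in round $i$.

Each round ends at a stopping time. Splitting the subsequent tokens into trials of length $O(m)$ gives

$$\mathbb EG_i\le e^{m(D(\mu\|v)+x+o(1))}.$$

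Choose $N$ so that all rounds finish by position $N$ with probability at least $1-1/m$. Set $S=\emptyset$ if they do not. Then $S$ is a function of $G_1,\dots,G_k$. Every nonnegative integer variable satisfies $H(G)\le1+\log(1+\mathbb EG)$, so

$$I(X;S)\le\sum_iH(G_i)\le km\big(D(\mu\|v)+x+o(1)\big).$$

Let $\Omega$ be the event that the output begins with $k$ targets. Then $P_Y(\Omega)\ge1-1/m$. Since every target ends in $\mathcal H_0$, we have $\overline P_0(\Omega)\le e^{-km(D(\mu\|u)+x+o(1))}$. By data processing,

$$\mathsf{Det}\ge P_Y(\Omega)\log\frac1{\overline P_0(\Omega)}-\log2\ge km\big(D(\mu\|u)+x-o(1)\big).$$

*Choosing the parameters.* Fix $0<\iota'<\iota$. If $\iota'<\log(1/\beta)$, take $x=0$ and $\mu=v_\theta$ with $D(v_\theta\|v)=\iota'$. Such a $\theta>0$ exists because this divergence runs continuously from $0$ to $\log(1/\beta)$. By (2),

$$D(\mu\|u)=\iota'+\frac{\psi(\theta)+\iota'}\theta\ge\Psi(\iota').$$

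Otherwise, let $\mu$ be the point mass at $1$ and take $x=\iota'-\log(1/\beta)$. Then $D(\mu\|u)+x=\iota'+\log(\beta/\gamma)\ge\Psi(\iota')$.

In both cases $D(\mu\|v)+x=\iota'$, so the information constraint holds for large $m$. The function $\Psi$ is concave, hence continuous on $(0,\infty)$. Letting $\iota'\uparrow\iota$ finishes the proof. ∎

### A.3 Growing Memory

**Theorem A.7 (Phase Transition; Formal version of Proposition 5.3).** *Let $k\ge1$ and $M$ depend on $m$, with $m\delta\to0$ and $m^{-1}\log(1/\delta)\to\lambda\in[0,\infty)$. Let $\mathsf{Det}^*$ be the supremum of $\mathsf{Det}$ over $(m,\gamma)$-sources under the $\ell$-uniform mask. Then*

$$\mathsf{Det}^*=\begin{cases}(\kappa-\lambda+o(1))\,km,&\lambda<\kappa,\\ k\,e^{-m(\mathcal E(\lambda)+o(1))},&\lambda\ge\kappa.\end{cases}$$

*Proof.* Write $B=B(S)$ and $g_{i,t}=P(i\in B\mid Y_{<t})$. We first bound how quickly the detector can become confident about a cut.

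> **Claim A.8.** *For $0<\theta<1$ and $j\ge0$,*
> $$\sum_{i\le M-j}\mathbb E\,g_{i,i+j}^{1+\theta}\le\frac{2k\delta^\theta}{1-\theta}\,e^{j\psi(\theta)}.$$
>
> *Proof.* Bayes' rule gives
> $$g_{i,t+1}=g_{i,t}\,\frac{P(Y_t\mid Y_{<t},i\in B)}{P(Y_t\mid Y_{<t})}.$$
> Since $S$ is independent of $X$, both conditional laws are mixtures of the laws $P_s(\cdot\mid Y_{<t})$, and so lie in $\Delta$. Claim A.1(a) gives $\mathbb Eg_{i,t+1}^{1+\theta}\le e^{\psi(\theta)}\mathbb Eg_{i,t}^{1+\theta}$. It remains to treat $j=0$.
>
> Let $n_i=M+2-i$ and
> $$Z_i=P\big(i\in B\mid B\cap[1,i)\big)=|B\cap[i,M+1]|/n_i.$$
> The prefix $Y_{<i}$ is a function of $X$ and $B\cap[1,i)$, so $g_{i,i}=\mathbb E[Z_i\mid Y_{<i}]$. Also $\mathbb E[Z_i\mid i\in B]\le\delta+1/n_i$. Applying Jensen's inequality twice,
> $$\mathbb Eg_{i,i}^{1+\theta}\le\mathbb EZ_i^{1+\theta}=\delta\,\mathbb E[Z_i^\theta\mid i\in B]\le\delta(\delta^\theta+n_i^{-\theta}).$$
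> The sum over $i$ is at most $k\delta^\theta+k(M+1)^{-\theta}/(1-\theta)$. Finally, $1/(M+1)\le\delta$. ∎

*Upper bounds.* Let $\pi_t=P(t\in A(S)\mid Y_{<t})$. By Claim A.1(b),

$$P_Y(\cdot\mid Y_{<t})=(1-\pi_t)P_0(\cdot\mid Y_{<t})+\pi_tp'\quad\text{for some }p'\in\Delta.$$

Let $D_t$ be the divergence of this law from $P_0(\cdot\mid Y_{<t})$. Convexity and $D\le\chi^2$ give $D_t\le\min\{\kappa\pi_t,\rho\pi_t^2\}$.

Fix an integer $1\le n\le m$ and $0<\epsilon\le1$. Write $\pi_t=a_t+b_t$, where $a_t$ is the posterior probability of a cut in $(t-n,t]$. Separating the cases $a_t\le\epsilon b_t$ and $a_t>\epsilon b_t$ gives

$$D_t\le(1+\epsilon)\kappa b_t+4\rho\epsilon^{-2}a_t^2.$$

We have $\sum_t\mathbb Eb_t\le k(m-n)$. For $0<\theta<1$, we also have $a_t^2\le a_t^{1+\theta}\le m\sum_{t-n<i\le t}g_{i,t}^{1+\theta}$. The chain rule and Claim A.8 now give

$$\mathsf{Det}\le(1+\epsilon)\kappa k(m-n)+\frac{8\rho m^2}{\epsilon^2(1-\theta)}\,k\delta^\theta e^{n\psi(\theta)}. \tag{5}$$

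If $\lambda\ge\kappa$, take $n=m$ and let $\theta$ approach the maximizer in $\mathcal E(\lambda)$.

If $0<\lambda<\kappa$, take $n=\lfloor xm\rfloor$ with $0<x<\lambda/\kappa$. Since $\psi'(0)=\kappa$, a small $\theta$ satisfies $x\psi(\theta)<\theta\lambda$. The second term in (5) is then $o(k)$. Let $x\uparrow\lambda/\kappa$ and $\epsilon\downarrow0$.

If $\lambda=0$, use Theorem A.6(a).

*Lower bound for $\lambda<\kappa$.* Use the marker source. Since $m\delta\to0$,

$$\mathbb E\,\mathrm{iso}(S)\ge(M-2m+1)\,\delta\,(1-2m\delta)=(1-o(1))k.$$

Moreover, $P_Y\ge P_s/\binom{M+1}k$ for every admissible $s$, and $\binom{M+1}k\le(e/\delta)^k$. By (4),

$$\mathsf{Det}\ge\mathbb E\,D(P_S\|P_0)-k\log(e/\delta)\ge(\kappa-\lambda-o(1))\,km.$$

*Lower bound for $\lambda\ge\kappa$.* Use the marker source again, and let $\theta$ attain $\mathcal E(\lambda)$. Either $\psi'(\theta)=\lambda$, or $\theta=1$ and $\psi'(1)<\lambda$.

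Choose a type class $\mathcal T\subset\mathcal A^{m'}$ whose type tends to $v_\theta$. Put $\alpha_0=u^{\otimes m'}(\mathcal T)$ and $\alpha_1=v^{\otimes m'}(\mathcal T)$. By (2),

$$\alpha_1=e^{-m(\theta\psi'(\theta)-\psi(\theta)+o(1))},\qquad\alpha_1/\alpha_0=e^{m(\psi'(\theta)+o(1))}. \tag{6}$$

For $m<t\le M-m+1$, let $h=Y_{t-m:t-1}$. If $h$ is good, form the word $\omega_t=(Y_{t+j})_{j\in J(h)}$, exchanging $0$ and $1$ wherever $u_{h,j}=v$. By Claim A.5, its law given $Y_{<t}$ is $u^{\otimes m'}$ under $P_0$. Under $P_s$, its law is $v^{\otimes m'}$ when $t$ is an isolated cut. Define

$$\xi_t=\mathbf 1\{h\text{ good}\}\big(\mathbf 1\{\omega_t\in\mathcal T\}-\alpha_0\big).$$

The variable $\xi_t$ is determined by $Y_{<t+m}$, and $|\xi_t|\le1$. Under $P_0$, given $Y_{<t}$, it has mean zero and second moment at most $\alpha_0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E_0[e^{m\tau\xi_t}\mid Y_{<t}]\le e^{m^2\tau^2\alpha_0}\qquad(0\le\tau\le1/m).$$

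Iterate this within each residue class of $t$ modulo $m$, and apply Hölder's inequality across the $m$ classes. This gives

$$\log\mathbb E_0e^{\tau\sum_t\xi_t}\le mM\tau^2\alpha_0.$$

Under $P_s$, we have $\mathbb E_s\xi_t=0$ unless a cut lies in $(t-m,t+m)$. At most $2km$ values of $t$ are exceptional. At each of them $\xi_t\ge-\alpha_0$, and at an isolated cut $\mathbb E_s\xi_t\ge(1-o(1))\alpha_1-\alpha_0$. Since $\psi'(\theta)\ge\kappa>0$, for large $m$,

$$\mathbb E\sum_t\xi_t\ge(1-o(1))k\alpha_1-2km\alpha_0\ge k\alpha_1/2.$$

Apply (DV) with $\tau=m^{-1}\min\{1,\delta\alpha_1/(4\alpha_0)\}$. It gives $\mathsf{Det}\ge\tau k\alpha_1/4$. By (6),

$$\frac1m\log\frac{\mathsf{Det}}k\ge-\big(\theta\psi'(\theta)-\psi(\theta)\big)-\big(\lambda-\psi'(\theta)\big)-o(1).$$

In both cases for $\theta$, the right side equals $-\mathcal E(\lambda)-o(1)$. ∎

### A.4 Masks with Bounded Lookahead

Let the source run indefinitely, and let $U$ be the defender's private randomness, independent of $X$. A mask has *lookahead $m$* if each event $\{i\in S\}$ is determined by $(U,X_{\le i+m-1})$. The defender releases the first $M$ retained tokens, which we assume exist almost surely. Write $B=B(S)\cap[M]$ and $k=\mathbb E|B|$.

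**Theorem A.9 (Bounded Lookahead; Formal version of Proposition 5.4).** *For every $(m,\gamma)$-source and every mask with lookahead $m$:*

*(a) $\mathsf{Det}\le km\log(e/\gamma)$.*

*(b) If $P(t\in B\mid Y_{<t})\le\delta\le\gamma^m/(4m^2)$ almost surely for all $t\le M$, then*

$$\mathsf{Det}\le8m^2\gamma^{-m}k\delta\le8m^2\gamma^{-m}\delta^2M.$$

*Proof.* For each $t\le M$, define a comparison string

$$Y'=\begin{cases}X_{1:t},&t\le m,\\ (Y_{1:t-m},X_{r_{t-m}+1},\dots,X_{r_{t-m}+m}),&t>m.\end{cases}$$

Let $Q$ and $Q'$ be the laws of $Y_{\le t}$ and $Y'$. For $z\in\mathcal A^{t-1}$, write $p(a\mid z)=P_0(a\mid z)$. For a measure on $\mathcal A^t$, the mass of a prefix means the total mass of its extensions.

> **Claim A.10.** $Q'(za)=Q'(z)\,p(a\mid z)$.
>
> *Proof.* This is immediate for $t\le m$. Otherwise, the event $\{r_{t-m}=i,\ Y'_{<t}=z\}$ is determined by $(U,X_{\le i+m-1})$. On this event, $X_{i:i+m-1}$ equals the last $m$ tokens of $z$. So $Y'_t=X_{i+m}$ has conditional law $p(\cdot\mid z)$. Sum over $i$. ∎

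The strings $Y_{\le t}$ and $Y'$ agree unless $t\in A(S)$. Hence

$$Q=\mu+\nu,\qquad Q'=\mu+\nu',$$

where $\nu$ and $\nu'$ are the two laws restricted to the event $\{t\in A(S)\}$. Both have mass $\sigma_t=P(t\in A(S))$, and $\sum_t\sigma_t\le km$. By the chain rule, $\mathsf{Det}=\sum_t\overline D_t$, where

$$\overline D_t=\sum_{z,a}Q(za)\log\frac{Q(za)}{Q(z)p(a\mid z)}.$$

(a) Apply the log-sum inequality to $Q=\mu+\nu$. Then use $\mu(za)\le Q'(z)p(a\mid z)$ and $p\ge\gamma$:

$$\overline D_t\le\sum_z\mu(z)\log\frac{Q'(z)}{\mu(z)}+\sigma_t\log\frac1\gamma\le\sigma_t+\sigma_t\log\frac1\gamma.$$

The last step uses $\log x\le x-1$. Summing over $t$ proves (a).

(b) Let $\Gamma(z,a)=Q(za)-Q(z)p(a\mid z)$. By Claim A.10,

$$\Gamma(z,a)=\big[\nu(za)-\nu(z)p(a\mid z)\big]-\big[\nu'(za)-\nu'(z)p(a\mid z)\big].$$

In particular, $\sum_{z,a}|\Gamma(z,a)|\le4\sigma_t$.

Let $z^-$ be the prefix of $z$ of length $\max\{t-m,0\}$. The two strings always agree up to that length, so a union bound gives

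$$\nu(z^-)=\nu'(z^-)\le m\delta\,Q(z^-).$$

Both brackets above lie in $[-p(a\mid z)\nu(z^-),\,(1-p(a\mid z))\nu(z^-)]$. Therefore

$$|\Gamma(z,a)|\le m\delta\,Q(z^-). \tag{7}$$

Put $\epsilon=2m\delta\gamma^{-m}\le1/(2m)$. We show by induction on $t$ that

$$|\Gamma(z,a)|\le\epsilon\,Q(z)\,p(a\mid z). \tag{8}$$

If (8) holds at all earlier times, then each earlier conditional token probability is at least $(1-\epsilon)\gamma$. Hence

$$Q(z)\ge Q(z^-)\big((1-\epsilon)\gamma\big)^{m-1}\ge\tfrac12\gamma^{m-1}Q(z^-).$$

This also holds for $t=1$. Together with (7) and $p\ge\gamma$, it proves (8).

Finally,

$$\overline D_t\le\sum_{z,a}\frac{\Gamma(z,a)^2}{Q(z)p(a\mid z)}\le4\epsilon\sigma_t.$$

Summing over $t$ and using $k\le\delta M$ proves (b). ∎

**Corollary A.11.** *Streaming anchor removal at rate $\delta\le\gamma^m/(4m^2)$ satisfies $\mathsf{Det}\le8m^2\gamma^{-m}k\delta$, for every classifier.*

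*Proof.* Attach an independent coin of bias $\delta$ to each source position. Delete a flagged sentence when the coin at its first position lands heads. This mask has lookahead $m$.

The event $\{r_{t-1}=i-1,\ Y_{<t}=z\}$ depends only on $X$ and the coins before position $i$. On this event, a cut at $t$ requires coin $i$ to land heads. Thus $P(t\in B\mid Y_{<t})\le\delta$, and Theorem A.9(b) applies. ∎
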